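# A Short Stability Proof for Estimator-Enhanced Feedback Optimization of Stable LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based optimization steers a plant to an optimal steady state, usually under the condition that the controller is slow. Yousefi and Simpson-Porco showed that an estimator removes this condition for a stable LTI plant with a known model, a constant disturbance, a convex input constraint and a smooth strongly convex cost. We give a short proof of their theorem with one explicit Lyapunov function. The proof needs no contraction estimate, fixed-point theorem or cascade theorem, and it removes their upper bound on the step size. We also show that their extension to reduced models of two-timescale plants is false as stated. For stable slow and fast subsystems that are sufficiently separated, we prove a corrected version. It requires the controller time constant to exceed a multiple of the fast time constant, unless the fast states are not directly actuated or not directly measured.

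## I. Introduction

In feedback-based optimization (FBO), an optimization algorithm acts as a controller, and measurements take the place of a steady-state model [2]. Measurements lag behind the steady state, so the standard stability guarantees ask for a controller that is slower than the plant [3]. This requirement can be dropped under additional conditions on the plant and cost [4].

Yousefi and Simpson-Porco [1] instead correct the measurement with a model-based estimator. Their main result [1, Theorem 3.2] concerns stable LTI plants, smooth strongly convex costs and sufficiently small step sizes. It states that this estimator-enhanced FBO (EE-FBO) design is globally exponentially stable for every controller time constant. Their proof, the only one we know of, shows that the projected gradient step is a contraction. It then locates the equilibrium by Banach's theorem, derives an input-to-state stability (ISS) bound, and invokes a cascade lemma. A recent separation principle for observer-based control [5] also works through contraction and ISS.

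The projected gradient flow in isolation has an older analysis that avoids contraction. Antipin [6] and Bolte [7] use an energy which adds a cost gap to the squared distance from a minimizer. Abbas and Attouch [8] use energies of this kind in Bregman form and treat proximal flows. Exponential rates without a step-size bound appear in [9], [10]. Our function $V$ below, and the computation of its derivative in the absence of gradient errors, come from this line of work.

*Contributions:* We observe that this classical energy, with the estimation error carried along, replaces the whole chain of arguments in [1]. Adding two quadratic forms to it, in the usual manner for interconnected systems [11], gives a Lyapunov function for the closed loop. Section III proves [1, Theorem 3.2] in this way, for every positive step size. Section IV, which is not needed for that proof, gives a counterexample to the reduced-model result [1, Theorem 4.1] and a corrected statement. Section V applies the correction to the case study of [1].

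## II. Background: The Steady-State Optimization Problem

Throughout, $\|\cdot\|$ is the Euclidean or induced norm. The plant is

$$
\dot x=Ax+Bu+Ew,\qquad y=Cx, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, the disturbance $w\in\mathbb R^q$ is constant, and $A$ is Hurwitz. With the DC gains $\Pi_u:=-CA^{-1}B$ and $\Pi_w:=-CA^{-1}E$, the desired input solves

$$
\min_{u\in\mathcal U}\ J(u):=f(u)+g(\Pi_uu+\Pi_ww). \tag{2}
$$

**Assumption 2.1 (Costs and Constraint).** The set $\mathcal U\subseteq\mathbb R^m$ is nonempty, closed and convex. The function $f:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex with $\mu>0$, and $g:\mathbb R^p\to\mathbb R$ is convex. Both are differentiable, and their gradients are globally Lipschitz with constants $\ell_f$ and $\ell_g$. □

Thus $J$ is $\mu$-strongly convex, and $\nabla J$ is Lipschitz with constant $\ell:=\ell_f+\ell_g\|\Pi_u\|^2$. Let $\bar u^\star$ be the unique minimizer in (2), and set

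$$
\bar x:=-A^{-1}(B\bar u^\star+Ew),\qquad \bar y^\star:=\Pi_u\bar u^\star+\Pi_ww,\qquad \tilde u:=u-\bar u^\star .
$$

With $\Phi(u,y):=\nabla f(u)+\Pi_u^{\mathsf T}\nabla g(y)$, we have $\nabla J(u)=\Phi(u,\Pi_uu+\Pi_ww)$. We write $P_{\mathcal U}$ for the Euclidean projection onto $\mathcal U$.

If a differentiable function $h$ attains its minimum over $\mathcal U$ at $s$, then differentiating along the segment from $s$ to $s'$ gives

$$
\nabla h(s)^{\mathsf T}(s'-s)\ge0\qquad\text{for all }s'\in\mathcal U. \tag{3}
$$

## III. A Direct Proof of Stability for EE-FBO

### A. The Design with a Full Plant Model

For a step size $\eta>0$, a time constant $\tau>0$ and a gain $\mathbf L$, the controller of [1] is

$$
\begin{aligned}
\begin{bmatrix}\dot{\hat x}\\ \dot{\hat w}\end{bmatrix}
&=\begin{bmatrix}A\hat x+Bu+E\hat w\\0\end{bmatrix}-\mathbf L(y-\hat y),\\
\hat y&=C\hat x,\qquad \hat{\bar y}=\Pi_uu+\Pi_w\hat w,\\
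\tau\dot u&=P_{\mathcal U}\big(u-\eta\,\Phi(u,\,y-\hat y+\hat{\bar y})\big)-u .
\end{aligned} \tag{4}
$$

The closed-loop vector field is globally Lipschitz, so solutions are unique and exist for all time. The gain is chosen so that

$$
\mathcal A:=\begin{bmatrix}A&E\\0&0\end{bmatrix}+\mathbf L\begin{bmatrix}C&0\end{bmatrix}
$$

is Hurwitz. In [1] it is also assumed that $\left[\begin{smallmatrix}A&E\\C&0\end{smallmatrix}\right]$ has full column rank. That assumption serves only to make such a gain available, and we will not use it.

### B. Stability Analysis

The only nonlinear step is an estimate for the function

$$
V(u):=\frac{\tau}{\eta}\|\tilde u\|^2+2\tau\big[J(u)-J(\bar u^\star)-\nabla J(\bar u^\star)^{\mathsf T}\tilde u\big].
$$

Since $J$ is convex with $\ell$-Lipschitz gradient, the bracket lies between $0$ and $\frac\ell2\|\tilde u\|^2$ for all $u\in\mathbb R^m$.

**Proposition 3.1 (Dissipation under Gradient Errors).** *Let Assumption 2.1 hold and let $\eta,\tau>0$. For any continuous signal $d$, every solution of*

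$$
\tau\dot u=P_{\mathcal U}\big(u-\eta(\nabla J(u)+d)\big)-u \tag{5}
$$

*satisfies*

$$
\dot V\le-\mu\|\tilde u\|^2-\frac{\tau^2}{\eta}\|\dot u\|^2+\Big(\eta+\frac1\mu\Big)\|d\|^2. \tag{6}
$$

*Proof of Proposition 3.1:* Put $r:=\tau\dot u$ and $\Delta:=\nabla J(u)-\nabla J(\bar u^\star)$. Over $\mathcal U$, the point $u+r$ minimizes the squared distance to $u-\eta(\nabla J(u)+d)$, and the point $\bar u^\star$ minimizes $J$. Testing each point against the other in (3) gives

$$
\big(r/\eta+\nabla J(u)+d\big)^{\mathsf T}(\tilde u+r)\ \le\ 0\ \le\ \nabla J(\bar u^\star)^{\mathsf T}(\tilde u+r).
$$

Hence $(r/\eta+\Delta+d)^{\mathsf T}(\tilde u+r)\le0$. The cross terms $r^{\mathsf T}\tilde u/\eta+\Delta^{\mathsf T}r$ in this product are exactly $\dot V/2$, so

$$
\dot V\le-2\Delta^{\mathsf T}\tilde u-2\|r\|^2/\eta-2d^{\mathsf T}\tilde u-2d^{\mathsf T}r .
$$

Strong convexity gives $\Delta^{\mathsf T}\tilde u\ge\mu\|\tilde u\|^2$. The bounds $-2d^{\mathsf T}\tilde u\le\mu\|\tilde u\|^2+\|d\|^2/\mu$ and $-2d^{\mathsf T}r\le\|r\|^2/\eta+\eta\|d\|^2$ now yield (6). □

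The main theorem follows. The statement in [1] is the case $\eta<2\mu/\ell^2$.

**Theorem 3.2 (Stability of EE-FBO for All Tunings).** *Let Assumption 2.1 hold, and let $A$ and $\mathcal A$ be Hurwitz. For every $\eta>0$, $\tau>0$ and $w\in\mathbb R^q$:*

*(i) the only equilibrium of the closed loop (1), (4) is $(x,\hat x,\hat w,u)=(\bar x,\bar x,w,\bar u^\star)$, and its output is $\bar y^\star$;*

*(ii) this equilibrium is globally exponentially stable. The initial input need not lie in $\mathcal U$.*

*Proof of Theorem 3.2:* Let $\tilde x:=x-\bar x$ and $\zeta:=(x-\hat x,\,w-\hat w)$. Then $z:=(\tilde x,\tilde u,\zeta)$ is an invertible affine function of the closed-loop state, and it vanishes at the point named in (i). From (1) and (4),

$$
\dot{\tilde x}=A\tilde x+B\tilde u,\qquad \dot\zeta=\mathcal A\zeta,\qquad
y-\hat y+\hat{\bar y}=\Pi_uu+\Pi_ww+\mathcal C\zeta,
$$

where $\mathcal C:=\begin{bmatrix}C&-\Pi_w\end{bmatrix}$. So $u$ obeys (5) with $\|d\|\le\kappa\|\zeta\|$, where $\kappa:=\ell_g\|\Pi_u\|\|\mathcal C\|$.

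Let $X,Y\succ0$ solve the Lyapunov equations $A^{\mathsf T}X+XA=-2I$ and $\mathcal A^{\mathsf T}Y+Y\mathcal A=-I$, and put $\gamma:=(\eta+1/\mu)\kappa^2$. Using $2\tilde x^{\mathsf T}XB\tilde u\le\|\tilde x\|^2+\|XB\|^2\|\tilde u\|^2$ and (6), we get

$$
\begin{aligned}
\tfrac{d}{dt}\,\tilde x^{\mathsf T}X\tilde x&\le-\|\tilde x\|^2+\|XB\|^2\|\tilde u\|^2,\\
\tfrac{d}{dt}\,V&\le-\mu\|\tilde u\|^2+\gamma\|\zeta\|^2,\\
\tfrac{d}{dt}\,\zeta^{\mathsf T}Y\zeta&=-\|\zeta\|^2 .
\end{aligned} \tag{7}
$$

Add these with weights $1$, $a:=(1+\|XB\|^2)/\mu$ and $b:=1+a\gamma$. Then

$$
W:=\tilde x^{\mathsf T}X\tilde x+aV+b\,\zeta^{\mathsf T}Y\zeta
\qquad\text{satisfies}\qquad \dot W\le-\|z\|^2. \tag{8}
$$

Since $c_1\|z\|^2\le W\le c_2\|z\|^2$ for some $c_1,c_2>0$, the function $e^{t/c_2}W$ is nonincreasing. Every solution therefore satisfies

$$
\|z(t)\|^2\le (c_2/c_1)\,e^{-t/c_2}\|z(0)\|^2 .
$$

In particular, the solution starting at $z=0$ stays there, and no other solution is constant. As $C\bar x=\bar y^\star$, this proves both (i) and (ii). □

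### C. Comparison with the Original Argument

Three parts of the proof in [1] have disappeared.

1. *The contraction estimate.* This is the source of the bound on $\eta$. For $J(u)=u^2/2$ on $\mathbb R$ and $\eta>2$, the gradient step is expanding, yet (6) holds.
2. *The equilibrium analysis.* Banach's theorem and the identification of the fixed point with the minimizer are unnecessary. Existence and uniqueness of the equilibrium are read off from the decay estimate.
3. *The ISS bound and the cascade lemma.* These are replaced by the sum (8). The lemma cited in [1], namely [11, Lemma 4.7], is stated for asymptotic stability, so that route also needs an exponential version of it.

The same computation gives the convergence rate. Let $\lambda>0$ be such that $A+\lambda I$ and $\mathcal A+\lambda I$ are Hurwitz and $\mu':=\mu-2\lambda\tau(1/\eta+\ell)>0$. Solve the Lyapunov equations for the shifted matrices. Then (7) holds with $\frac d{dt}+2\lambda$ in place of $\frac d{dt}$ and $\mu'$ in place of $\mu$. The corresponding sum satisfies $\dot W\le-2\lambda W$, so $z(t)=O(e^{-\lambda t})$.

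## IV. EE-FBO for Two-Timescale Plants

### A. The Design with a Reduced Plant Model

The second result of [1] concerns the plant

$$
\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+B_1u+E_1w,\\
\varepsilon\dot x_2&=A_{21}x_1+A_{22}x_2+B_2u+E_2w,\\
y&=C_1x_1+C_2x_2,
\end{aligned} \tag{9}
$$

with $A_{22}$ Hurwitz. Setting $\varepsilon=0$ and eliminating $x_2$ gives the reduced model [12], whose matrices are

$$
\begin{bmatrix}A_0&B_0&E_0\\C_0&D_0&Q_0\end{bmatrix}
:=\begin{bmatrix}A_{11}&B_1&E_1\\C_1&0&0\end{bmatrix}
-\begin{bmatrix}A_{12}\\C_2\end{bmatrix}A_{22}^{-1}\begin{bmatrix}A_{21}&B_2&E_2\end{bmatrix}.
$$

(In [1], $B_0$ is given as $B_1$. The two formulas agree in the counterexample below.) The DC gains are $\Pi_u=D_0-C_0A_0^{-1}B_0$ and $\Pi_w=Q_0-C_0A_0^{-1}E_0$.

The *reduced design* is (4) with $(A_0,B_0,E_0,\mathbf L_0)$ in place of $(A,B,E,\mathbf L)$, and with $\hat y=C_0\hat x+D_0u+Q_0\hat w$. Its estimator matrix is

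$$
\mathcal A_0:=\begin{bmatrix}A_0&E_0\\0&0\end{bmatrix}+\mathbf L_0\begin{bmatrix}C_0&Q_0\end{bmatrix}.
$$

### B. Stability Analysis

Suppose that Assumption 2.1 holds, (9) is stable, $A_{22}$ and $\mathcal A_0$ are Hurwitz, $\left[\begin{smallmatrix}A_0&E_0\\C_0&0\end{smallmatrix}\right]$ has full column rank, and $\eta<2\mu/\ell^2$. Then [1, Theorem 4.1] asserts that, once $\varepsilon$ is small enough, the closed loop is globally exponentially stable for all $\tau>0$. This is not true in general.

**Proposition 4.1 (A Counterexample).** *There are a plant, costs and a gain $\mathbf L_0$ satisfying these hypotheses such that, for all $\varepsilon,\eta>0$, the reduced design with $\tau=\eta\varepsilon$ gives an unstable closed loop.*

*Proof of Proposition 4.1:* Take $\mathcal U=\mathbb R$, $f(u)=u^2/2$, $g(y)=27y^2/2$, $x_2=(\xi_1,\xi_2)$ and

$$
\dot x_1=-x_1+w,\qquad \varepsilon\dot\xi_1=-\xi_1+u,\qquad \varepsilon\dot\xi_2=-\xi_2+\xi_1,\qquad y=x_1+\xi_2 .
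$$

The plant and its fast part are stable. We have $A_0=-1$, $B_0=Q_0=0$ and $C_0=D_0=E_0=\Pi_u=\Pi_w=1$, so the rank condition holds. With $\mathbf L_0=(-1,-1)^{\mathsf T}$, the matrix $\mathcal A_0$ has characteristic polynomial $(s+1)^2$.

The difference $\delta:=\hat x-\hat w$ satisfies $\dot\delta=-\delta$, and $y-\hat y+\hat{\bar y}=y-\delta$. For $w=0$, the subspace $x_1=\delta=0$ is therefore invariant. On it, the controller with $\tau=\eta\varepsilon$ reads $\varepsilon\dot u=-u-27\xi_2$. The linear system in $(\xi_1,\xi_2,u)$ has characteristic equation $(\varepsilon s+1)^3=-27$, which has the unstable roots $s=(1\pm3\sqrt3\,\mathrm i)/(2\varepsilon)$. □

The quasi-steady state of $x_2$ depends on $u$, and the resulting term in $\dot u$ is missing from [1, Eq. (23)]. The term $-(\tau^2/\eta)\|\dot u\|^2$ in (6), unused so far, controls it and leads to the following correction. The proof is in the Appendix.

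**Theorem 4.2 (Stability of the Reduced Design).** *Let Assumption 2.1 hold, let $A_0$, $A_{22}$ and $\mathcal A_0$ be Hurwitz, and let $\eta>0$. There are $\varepsilon^\star>0$ and $\theta\ge0$ such that, for all $w$, all $\varepsilon\in(0,\varepsilon^\star)$ and all $\tau>\theta\varepsilon$, the plant (9) under the reduced design has a unique equilibrium. This equilibrium has input $\bar u^\star$ and output $\bar y^\star$, and it is globally exponentially stable. If $B_2=0$ or $C_2=0$, one can take $\theta=0$.*

By Proposition 4.1, the threshold $\theta\varepsilon$ cannot in general be replaced by one that is $o(\varepsilon)$.

## V. Application to Frequency Control

In the power system model of [1, Section V], the fast states are the inverter powers. Taking their common time constant as $\varepsilon$ gives $A_{22}=-I$. In the notation of [1], the eigenvalues of $A_0$ are the roots of

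$$
(2Hs+D)(T_{\rm R}s+1)+R_{\rm g}^{-1}(1+T_{\rm R}F_{\rm H}s).
$$

This quadratic has positive coefficients, so $A_0$ is Hurwitz. The costs satisfy Assumption 2.1. Only the frequency is measured, so $C_2=0$. For a stable estimator and sufficiently fast inverters, Theorem 4.2 therefore gives stability for every $\tau>0$.

## VI. Conclusion

For a stable LTI plant with a known model, a stable estimator and a smooth strongly convex problem, stability of EE-FBO follows from two first-order optimality conditions and two Lyapunov equations. Neither the step size nor the controller time constant is restricted. With a reduced model, the same Lyapunov function shows that the controller need only be slow relative to the neglected fast dynamics, provided both subsystems are stable and sufficiently separated. In general this last restriction cannot be removed.

## Appendix: Proof of the Reduced-Model Result

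*Proof of Theorem 4.2:* The changes of variables used here are standard in singular perturbation theory [12]. Define

$$
\bar x_1:=-A_0^{-1}(B_0\bar u^\star+E_0w),\qquad e:=x_2+A_{22}^{-1}(A_{21}x_1+B_2u+E_2w).
$$

Let $\tilde x:=x_1-\bar x_1$, $\zeta:=(x_1-\hat x,\,w-\hat w)$ and $z:=(\tilde x,\tilde u,\zeta)$. Then $(z,e)$ is an invertible affine function of the state. At $(z,e)=0$ we have $u=\bar u^\star$ and $y=\bar y^\star$.

Put $\mathcal G:=\left[\begin{smallmatrix}A_{12}\\0\end{smallmatrix}\right]+\mathbf L_0C_2$ and $\mathcal C_0:=\begin{bmatrix}C_0&Q_0-\Pi_w\end{bmatrix}$. Substitution gives

$$
\begin{aligned}
\dot{\tilde x}&=A_0\tilde x+B_0\tilde u+A_{12}e,\qquad \dot\zeta=\mathcal A_0\zeta+\mathcal Ge,\\
\varepsilon\dot e&=A_{22}e+\varepsilon A_{22}^{-1}(A_{21}\dot{\tilde x}+B_2\dot u),\\
y-\hat y+\hat{\bar y}&=\Pi_uu+\Pi_ww+\mathcal C_0\zeta+C_2e .
\end{aligned}
$$

So (5) holds with $\|d\|^2\le\kappa^2(\|\zeta\|^2+\|e\|^2)$, where now $\kappa:=\ell_g\|\Pi_u\|\,\|[\,\mathcal C_0\ \ C_2\,]\|$.

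Build $X,Y,\gamma,a,b$ and $W$ as in the proof of Theorem 3.2, using $A_0,B_0,\mathcal A_0$ and this $\kappa$. Let $R\succ0$ solve $A_{22}^{\mathsf T}R+RA_{22}=-2I$. None of $X,Y,R,\gamma,a,b$ depends on $\varepsilon$, $\tau$ or $w$, and neither do the positive constants $k_i$ below.

*General case.* Repeat (7) and (8), keeping the $\dot u$ term of (6):

$$
\begin{aligned}
\dot W&\le-\|z\|^2-\frac{a\tau^2}{\eta}\|\dot u\|^2+a\gamma\|e\|^2+2\tilde x^{\mathsf T}XA_{12}e+2b\,\zeta^{\mathsf T}Y\mathcal Ge\\
&\le-\tfrac12\|z\|^2-\frac{a\tau^2}{\eta}\|\dot u\|^2+k_1\|e\|^2 .
\end{aligned}
$$

For the fast error,

$$
\begin{aligned}
\tfrac d{dt}\,\varepsilon e^{\mathsf T}Re&\le-\|e\|^2+\varepsilon^2\big\|RA_{22}^{-1}(A_{21}\dot{\tilde x}+B_2\dot u)\big\|^2\\
&\le-\|e\|^2+k_2\varepsilon^2\big(\|z\|^2+\|e\|^2+\|B_2\|^2\|\dot u\|^2\big).
\end{aligned}
$$

With $k_3:=(k_1+\frac12)k_2$, the function $S:=W+(k_1+\frac12)\,\varepsilon e^{\mathsf T}Re$ satisfies

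$$
\dot S\le-\big(\tfrac12-k_3\varepsilon^2\big)\|(z,e)\|^2-\Big(\frac{a\tau^2}{\eta}-k_3\varepsilon^2\|B_2\|^2\Big)\|\dot u\|^2 .
$$

Take $\varepsilon^\star:=(2k_3)^{-1/2}$ and $\theta:=\|B_2\|\sqrt{k_3\eta/a}$. Both coefficients in parentheses are positive when $\varepsilon<\varepsilon^\star$ and $\tau>\theta\varepsilon$. Since $S$ lies between two positive multiples of $\|(z,e)\|^2$, the conclusion follows as in Theorem 3.2. If $B_2=0$, then $\theta=0$.

*The case $C_2=0$.* Now $\|d\|\le\kappa\|\zeta\|$. Let $\tilde x_2$ be the deviation of $x_2$ from its value at $(z,e)=0$, so that

$$
\varepsilon\dot{\tilde x}_2=A_{22}e=A_{22}\tilde x_2+A_{21}\tilde x+B_2\tilde u .
$$

The variables $x^+:=\tilde x-\varepsilon A_{12}A_{22}^{-1}\tilde x_2$ and $\zeta^+:=\zeta-\varepsilon\mathcal GA_{22}^{-1}\tilde x_2$ satisfy

$$
\dot x^+=A_0\tilde x+B_0\tilde u,\qquad \dot\zeta^+=\mathcal A_0\zeta .
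$$

Let $W^+$ be $W$ evaluated at $(x^+,\tilde u,\zeta^+)$. The computation (7), (8) gives

$$
\begin{aligned}
\dot W^+&\le-\|z\|^2+2(x^+-\tilde x)^{\mathsf T}X\dot x^++2b\,(\zeta^+-\zeta)^{\mathsf T}Y\dot\zeta^+\\
&\le-\|z\|^2+k_4\varepsilon\|z\|\|\tilde x_2\| .
\end{aligned}
$$

Also $\frac d{dt}\,\varepsilon\tilde x_2^{\mathsf T}R\tilde x_2\le-\|\tilde x_2\|^2+k_5\|z\|^2$. Take $\varepsilon^\star:=1/(k_4(1+k_5))$. For $\varepsilon<\varepsilon^\star$ and every $\tau>0$, the function $S^+:=(1+k_5)W^++\varepsilon\tilde x_2^{\mathsf T}R\tilde x_2$ then satisfies

$$
\dot S^+\le-\|z\|^2-\|\tilde x_2\|^2+\|z\|\|\tilde x_2\|\le-\tfrac12\|(z,\tilde x_2)\|^2 .
$$

The map $(z,\tilde x_2)\mapsto(x^+,\tilde u,\zeta^+,\tilde x_2)$ is linear and invertible, so $S^+$ lies between two positive multiples of $\|(z,\tilde x_2)\|^2$. The conclusion follows as before, with $\theta=0$. □
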